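# A second-order cone complementarity problem on which a smoothing Newton method fails to converge from every admissible starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothing Newton method of Tang, He, Dong, Fang and Zhou for the monotone second-order cone complementarity problem. Fix its line search parameters, its initial smoothing parameter, and a positive lower bound for its forcing constant. We construct an affine monotone problem, depending on these numbers, on which the iterates fail to converge from every starting point that the method admits. The solution set is a small compact polygon, a global Lipschitz error bound holds, and all accumulation points are strictly complementary solutions. The cause is the exponent two in the update of the smoothing parameter. With any exponent strictly between one and two, on any affine monotone problem, a bounded sequence whose accumulation points are all strictly complementary solutions does converge.

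*Keywords:* second-order cone complementarity problem, smoothing Newton method, nonconvergence, error bound, strict complementarity

*MSC 2010:* 90C33, 90C53, 65K15

## 1. Introduction

Let $\mathcal K\subset\mathbb R^n$ be a product of second-order cones $\mathcal K^m=\{(x_1,\tilde x)\in\mathbb R\times\mathbb R^{m-1}: x_1\ge\|\tilde x\|\}$. For a monotone map $F$, the second-order cone complementarity problem (SOCCP) asks for $(x,y)$ with
$$x\in\mathcal K,\quad y\in\mathcal K,\quad x^{\mathrm T}y=0,\quad y=F(x).\tag{1.1}$$
A solution is *strictly complementary* if $x+y\in\operatorname{int}\mathcal K$.

Tang, He, Dong, Fang and Zhou [10] adapted the Qi–Sun–Zhou method [9] to (1.1). They proved that the residual tends to zero, and that the iterates are bounded if the solution set is nonempty and bounded. Item (d) of their introduction also lists convergence of the whole sequence. They prove this only under a nonsingularity assumption [10, Theorem 4.5], which forces the solution to be unique. We ask how far that assumption can be weakened.

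For related methods it can be weakened considerably. Huang, Qi and Sun [6] modify the method of [9] and obtain convergence for monotone linear complementarity problems when an accumulation point is strictly complementary. An error bound replaces nonsingularity in the local theory of the Levenberg–Marquardt method [3] and of regularized Newton methods for generalized equations [7].

There are also negative results. Mascarenhas [8] describes divergent Newton, Gauss–Newton and BFGS sequences, obtained by interpolating an objective function along a chosen orbit. We borrow his picture of iterates that approach a flat set geometrically while moving along it. Bolte and Pauwels [2] construct smooth convex functions with a nonconvergent Newton flow or central path. In these examples the nonlinear data are fitted to selected trajectories. Our data are affine, and every trajectory fails.

Fix the parameters $\delta,\sigma,\mu_0$ of the method and a lower bound $\tau_0>0$ for its parameter $\tau$. We construct an affine monotone SOCCP with the following properties.

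(a) Its solution set is a compact polygon, and the natural residual is a global Lipschitz error bound.

(b) For every admissible starting point and every admissible $\tau\ge\tau_0$, the iterates do not converge. By taking $\tau_0$ small, one covers any prescribed bounded set of starting points.

(c) In each of these runs, full steps are eventually accepted and all accumulation points are strictly complementary. The residual decreases linearly but not superlinearly.

The method drives the smoothing parameter towards a multiple of the *squared* residual, and this gives the quadratic convergence in [10]. We also show that two is the smallest exponent above one at which nonconvergence of this kind can occur on affine monotone problems.

Section 2 recalls the algorithm, Section 3 constructs the problem, and Section 4 proves nonconvergence. Section 5 treats other exponents, and Section 6 concludes.

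We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathbb T$ for the unit circle. Inner products and derivatives are real. The letter $K$ denotes positive constants, and $a\asymp b$ means that $a=O(b)$ and $b=O(a)$.

## 2. Preliminaries and the algorithm

We use the Jordan algebra of $\mathcal K$ blockwise [4]. Its product is $x\circ y=(x^{\mathrm T}y,\,x_1\tilde y+y_1\tilde x)$ and its identity is $\mathbf e$. We write $|x|=\sqrt{x^2}$, and $[x]_+$ for the projection onto $\mathcal K$.

Let $\mathcal D(x)$ be the Jacobian of $x\mapsto\sqrt{x^2+4\mathbf e}$. It is symmetric and smooth in $x$, with $\mathcal D(0)=0$ and $\|\mathcal D(x)\|<1$. It multiplies a spectral vector of $x$ with spectral value $s$ by $s/\sqrt{s^2+4}$.

For $z=(\mu,x,y)$ put
$$p=x+y,\quad w=x-y,\quad A=\cos\mu+\sin\mu,\quad B=\cos\mu-\sin\mu,\quad \omega=\sqrt{B^2w^2+4\mu^2\mathbf e}.$$
The smoothing function and the residual of [10] are
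$$\varphi(z)=Ap-\omega,\qquad H(z)=(\mu,\ F(x)-y,\ \varphi(z)),\qquad h=\|H(z)\|.$$

**Algorithm 2.1** ([10, Algorithm 3.1], with stopping tolerance zero).

*Step 0.* Choose $\delta,\sigma,\tau\in(0,1)$, $\mu_0\in(0,\pi/2)$ and $z^0=(\mu_0,x^0,y^0)$ with $\gamma:=\mu_0\tau<1/2$ and $\tau h_0<1$. We call such a choice *admissible*.

*Step 1.* Put $\mu_k^+=\gamma\min\{h_k,h_k^2\}$ and solve $H'(z^k)\Delta z^k=-H(z^k)+(\mu_k^+,0,0)$.

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
$$\|H(z^k+\alpha\Delta z^k)\|^2\le[1-\sigma(1-2\gamma)\alpha]h_k^2.$$
Set $z^{k+1}=z^k+\alpha_k\Delta z^k$ and return to Step 1.

A superscript $+$ refers to the full-step point $z+\Delta z$. The full step is accepted whenever $h^+\le\sqrt{1-\sigma}\,h$.

**Lemma 2.1** ([10, Remark 3.1 and Theorem 4.2(i)]). *If $F$ is continuously differentiable and monotone, the algorithm is well defined, $0<\mu_k^+\le\mu_{k+1}\le\mu_k$, and $h_k$ decreases to zero.*

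**Lemma 2.2.** *Let $F$ be affine and monotone. Every iterate satisfies $\|F(x)-y\|\le\mu/\gamma$ and $y^+=F(x^+)$. Moreover, with $D=B\,\mathcal D(Bw/\mu)$,*
$$Ap^+=Dw^++4\mu\mu^+\omega^{-1}+(\mu-\mu^+)B\,(p+A\,\omega^{-1}\circ w^2).\tag{2.1}$$

*Proof.* The inequality holds at $k=0$ because $h_0<1/\tau$. A step multiplies its left side by $1-\alpha_k$, while $\mu_{k+1}\ge(1-\alpha_k)\mu_k$. The second row of the Newton system gives $y^+=F(x^+)$. The third row is
$$Ap^++B(\mu^+-\mu)p=\omega+D(w^+-w)+(\mu^+-\mu)\omega'_\mu.$$
Substitute $\omega-Dw=4\mu^2\omega^{-1}$ and $\omega'_\mu=\omega^{-1}\circ(4\mu\mathbf e-ABw^2)$. □

## 3. Description of the problem

The solutions will be parametrized by $u\in\mathbb C$. Each late Newton step will move $u$ about halfway towards a target $\zeta\in\mathbb T$, and the target will keep turning. We first describe this planar motion.

**Lemma 3.1.** *There exist $\kappa_0\in(0,10^{-3})$, a compact set $Q\subset\{|u|\le0.99\}\times\mathbb T$, and a smooth $\mathbb T$-valued function $G$ defined near the $u$-projection of $Q$, with $G(0)=1$, such that:*

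(i) *$(u,1)\in Q$ whenever $\operatorname{dist}(u,[0,\frac12])\le\kappa_0$;*

(ii) *if $(u,\zeta)\in Q$ and $|u'-\frac12(u+\zeta)|\le\kappa_0$, then $(u',G(u))\in Q$ and $|u'-u|\ge0.1$.*

*Proof.* In the variables $\varrho=|u|$ and $\psi=\arg(\zeta/u)$, the map $(u,\zeta)\mapsto(\frac12(u+\zeta),iu/|u|)$ becomes
$$(\varrho,\psi)\mapsto\big(\tfrac12|\varrho+e^{i\psi}|,\ 90^\circ-\arg(\varrho+e^{i\psi})\big).$$
Both components are monotone in each variable on $[\frac12,0.99]\times[0^\circ,100^\circ]$. Evaluation at the corners shows that
$$Q_1'=[\tfrac12,\tfrac34]\times[0^\circ,90^\circ]\quad\text{and}\quad Q_2=[\tfrac12,0.99]\times[15^\circ,100^\circ]$$
are mapped into $[0.51,0.987]\times[18^\circ,90^\circ]\subset\operatorname{int}Q_2$. Hence a compact neighbourhood $Q_1$ of $Q_1'$, on which $\varrho\le0.76$, is also mapped into $\operatorname{int}Q_2$.

These inclusions in $\operatorname{int}Q_2$ persist if $iu/|u|$ is replaced by $G(u)=(\kappa+iu)/|\kappa+iu|$ with $\kappa>0$ small. For $u\in[0,\frac12]$ we have $(\frac12(u+1),G(u))\in Q_1'$.

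Let $Q$ consist of $Q_1$, $Q_2$ and the points in (i), with $\kappa_0$ small. The first assertion in (ii) follows by compactness. The second follows from $|\zeta-u|\ge0.24$ on $Q$. □

Fix $\lambda=1/200$. Given $\xi_1,\dots,\xi_r$ in the closed unit disc, $v\in\mathbb C^r$ and $d\in\mathbb C$, define
$$s_j(u)=1-\langle\xi_j,u\rangle,\qquad a_j=s_j-\lambda,\qquad\beta_j=1-2\lambda/s_j,$$
$$V_v(u)=\sum_j\frac{|v_j|^2}{s_j(u)},\qquad Y(u,v,d)=\big(v_j\,\beta_j'(u)d\big)_{j=1}^r.$$
The polygon $\mathcal P=\{u: a_j(u)\ge0\text{ for all }j\}$ contains the disc $|u|\le0.995$.

**Lemma 3.2.** *One can choose integers $J<r$, distinct nonzero points $\xi_j$, numbers $\eta,\kappa_1>0$, a smooth map $g:\mathbb T\to\mathbb R^J$, and a complex-linear map $T:\mathbb C^r\to\mathbb C^r$ with the properties below. Here $[c]=(c,\eta,\dots,\eta)\in\mathbb C^r$ for $c\in\mathbb C^J$, and $v^0=[g(1)]$.*

(i) *The set $\{\xi_j\}$ is invariant under conjugation and multiplication by $i$. The function $V_{v^0}$ is invariant under conjugation, and $\mathcal P$ lies in the unit disc. The last $r-J$ coordinates of any value of $T$ are equal.*

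(ii) *If $(u,\zeta)\in Q$ and $\|c-g(\zeta)\|\le\kappa_1$, then $\nabla^2V_{[c]}(u)$ is positive definite, and $\Delta(u,c):=\nabla^2V_{[c]}(u)^{-1}\nabla V_{[c]}(u)$ satisfies*
$$|u+\Delta(u,c)-\tfrac12(u+\zeta)|\le\kappa_0/2.$$

(iii) *There is a continuous function $f(u,d)$, real-linear in $d$, with $f(0,1)=1$, such that for $(u,\zeta)\in Q$, $c\in\mathbb C^J$ and $d\neq0$,*
$$TY(u,[c],d)=f(u,d)\,[c'],\qquad f(u,d)\ne0,\qquad\|c'-g(G(u))\|\le\kappa_1/2.$$

*Proof.* Let $\xi_1,\dots,\xi_J$ be the $J$th roots of unity, where $J$ is a large multiple of four. Then $\mathcal P$ lies in the unit disc. Put $g_j(\zeta)=g_0(\zeta/\xi_j)$, where $g_0\ge0$ is smooth, invariant under conjugation, and positive exactly when $|\arg\zeta|<4\pi/J$.

First use only these $J$ points, with $v=g(\zeta)$. At least three weights are nonzero, so $\nabla^2V_v$ is positive definite. The equation $\nabla^2V_v\,\Delta=\nabla V_v$ reads
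$$\sum_j|v_j|^2s_j(u)^{-3}\,s_j(u+2\Delta)\,\xi_j=0.$$
Thus $u+2\Delta$ is a weighted least squares solution of those equations $s_j=0$ for which $v_j\neq0$. Such a solution is a convex combination of the solutions of the nonsingular square subsystems [1].

These subsystems describe intersections of tangents to $\mathbb T$ at points within $O(1/J)$ of $\zeta$. Hence $u+2\Delta=\zeta+O(1/J)$. For large $J$, the error in (ii) is at most $\kappa_0/4$. By compactness there is $\kappa_1>0$ such that, for $\|v-g(\zeta)\|\le\kappa_1$, the Hessian remains positive definite and the error is at most $\kappa_0/3$.

Next let $\tilde g_j$ be a smooth function on $\mathbb C$ that equals $g_j\circ G$ on the projection of $Q$. For large $\Lambda$ put
$$f_0(u)=e^{\Lambda u},\qquad f_j(u)=\tilde g_j(u)e^{\Lambda u}\quad(1\le j\le J).$$
For $d\ne0$ we have $f_0'(u)d=\Lambda e^{\Lambda u}d\neq0$ and
$$\frac{f_j'(u)d}{f_0'(u)d}=\tilde g_j(u)+O(1/\Lambda).$$
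Fix $\Lambda$ so that the vector of these quotients is within $\kappa_1/4$ of $g(G(u))$.

The complex span of the functions $(1-\langle\xi,u\rangle)^{-1}$, $0<|\xi|<1$, is dense in $C^1(\{|u|\le0.99\})$. Indeed, its closure contains all their $\xi$-derivatives at $\xi=0$, and hence all polynomials.

We may therefore replace $f_0,\dots,f_J$, up to additive constants, by finite sums $\sum_{l>J}T_{jl}\beta_l$. We do so keeping $f_0'(u)d\ne0$ and keeping the quotients within $\kappa_1/2$ of $g(G(u))$. Add points with zero coefficients to obtain the symmetries in (i), and divide all $f_j$ by $f_0'(0)1$.

Define
$$(Tv)_j=\eta^{-1}\sum_{l>J}T_{jl}v_l\quad(j\le J),\qquad (Tv)_j=\sum_{l>J}T_{0l}v_l\quad(j>J).$$
Then (iii) holds with $f(u,d)=f_0'(u)d$, for every $\eta>0$. The new points change $V_{[c]}$ by $O(\eta^2)$ in $C^2$, so (ii) holds for small $\eta$. □

These choices do not depend on the parameters of the algorithm. Now fix $\delta,\sigma,\mu_0,\tau_0$, and put
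$$\gamma_0=\mu_0\tau_0,\qquad b=8/\sqrt{\gamma_0},\qquad \mathcal K=\mathcal K^1\times(\mathcal K^4)^r.$$
The scalar block carries the subscript $\mathrm s$. The other $r$ blocks form the *main part*.

In the $j$th block let $\mathbf a_j=(1,1,0,0)/\sqrt2$ and $\mathbf b_j=(1,-1,0,0)/\sqrt2$. The last two coordinates of all the blocks form a subspace $\mathcal V$, which we identify with $\mathbb C^r$. Put
$$x^*(u)=\sum_ja_j(u)\mathbf a_j=x^*(0)+Uu,\qquad y^*=\lambda\sum_j\mathbf b_j,$$
$$P^*(u)=x^*(u)+y^*,\qquad W^*(u)=x^*(u)-y^*.$$
By symmetry, $Uu=-\sum_j\langle\xi_j,u\rangle\mathbf a_j$ defines a multiple of an isometry. Let $\mathcal L$ be its range and $\Pi$ the orthogonal projector onto $\mathcal L$.

Call the blocks of $\xi_j$ and $-\xi_j$ *opposite*. Then $\Pi$ annihilates every vector whose opposite blocks are equal. Examples are $\mathbf e$, $P^*(0)$ and $W^*(0)$.

Extend $T$ to a real-linear map $\mathbb R^{4r}\to\mathcal V$ by $T\mathbf a_j=0$ and $T\mathbf b_j=-v^0/(r\lambda)$. Then $Ty^*=-v^0$. For small $\epsilon,R>0$ define
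$$C=\Pi+\epsilon T,\qquad M=(I-C)(I+C)^{-1},$$
$$F(x_{\mathrm s},x)=\big(x_{\mathrm s}-b,\ M(x-Rx^*(0))+Ry^*\big).\tag{3.1}$$

**Theorem 3.3.** *For small $\epsilon>0$ and every $R>0$, the map (3.1) is monotone. The solutions of (1.1) are the points of*
$$S=\{(b,Rx^*(u)):u\in\mathcal P\},$$
*paired with $(0,Ry^*)$. Those with $|u|\le0.99$ are strictly complementary. Moreover,*
$$\operatorname{dist}(x,S)\le K\|x-[x-F(x)]_+\|\qquad\text{for all }x\in\mathbb R^{4r+1}.$$

*Proof.* Both $M$ and $M^{\mathrm T}$ vanish on $\mathcal L$, and $M=I+O(\epsilon)$ on $\mathcal L^\perp$. Hence, for full vectors,
$$\langle x-x',F(x)-F(x')\rangle\ge\tfrac12\operatorname{dist}(x-x',\{0\}\times\mathcal L)^2.\tag{3.2}$$
The listed points are solutions, and they are strictly complementary when all $a_j(u)>0$. For any two solutions, the left side of (3.2) is nonpositive. So there are no other solutions.

Let $q=x-[x-F(x)]_+$, let $x'$ be the point of $S$ nearest to $x$, and put $d=\|x-x'\|$. The vectors $x-q$ and $F(x)-q$ lie in $\mathcal K$ and are orthogonal. Therefore
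$$\langle x-q-x',\,F(x)-q-F(x')\rangle\le0.$$
By (3.2), $d'=\operatorname{dist}(x,\operatorname{aff}S)$ satisfies $d'^2\le K\|q\|d$.

The projection of $x$ onto $\operatorname{aff}S$ violates each inequality $Ra_j\ge0$ by at most $d'+\|q\|$. Hoffman's bound [5] states that the distance to a nonempty polyhedron is at most a constant times the violation of its inequalities. It gives $d\le K(\sqrt{\|q\|d}+\|q\|)$, and so $d=O(\|q\|)$. □

## 4. Nonconvergence analysis

Consider any admissible run on (3.1) with $\tau\ge\tau_0$. We choose four small numbers in the order $h_*,\nu_*,\epsilon,R$, with $h_*<\min\{1,\mu_0\}$ and $R\le\epsilon^9$. None of them depends on the run. Unless stated otherwise, implied constants depend only on $\delta,\sigma,\mu_0,\tau_0$.

Until Theorem 4.5, the letters $x,y,p,w$ refer to the main part, while $h$ remains the full residual. We use the scaled variables
$$P=p/R,\qquad W=w/R,\qquad\nu=\mu/R,\qquad\hat h=h/R.$$
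After the first full step, all iterates lie on the graph of $F$. There $W-W^*(0)=C(P-P^*(0))$, so we can write
$$P=P^*(u)+N,\quad N\perp\mathcal L,\qquad W=W^*(u)+v,\quad v=\epsilon TN.\tag{4.1}$$

We record two estimates for $h\le h_*$. First,
$$\|p\|+\|w\|=O(h+R).\tag{4.2}$$
Indeed, the positively homogeneous map $(x,y)\mapsto((I-\Pi)x-y,\ p-|w|)$ vanishes only at zero, since $\mathcal L\perp\mathbf e$. It differs from the main part of $H$ by $O(R+\mu+(\epsilon+\mu)\|(x,y)\|)$, which gives (4.2).

Second, $(p_{\mathrm s},w_{\mathrm s})=(b,b)+O(h)$, and the scalar equations are smooth and nonsingular there. Hence $\varphi_{\mathrm s}^+=O(h^2)$. On the graph, $w_{\mathrm s}=b$ is fixed and $\varphi_{\mathrm s}$ is linear in $p_{\mathrm s}$, so there $\varphi_{\mathrm s}^+=O(\mu h)$.

The first lemma shows that the method forgets its starting point before it reaches the scale of the solution set.

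**Lemma 4.1.** *Some iterate lies on the graph, has $h\le h_*$, and satisfies*
$$\nu<1/\epsilon,\qquad |u|=O(\epsilon(1+\nu)),\qquad\|P\|=O(\nu+\epsilon),\qquad\hat h=O(1+\nu).\tag{4.3}$$

*Proof.* Write $\ell=\Pi p$.

*Step 1: full steps are accepted.* Suppose that
$$h\le h_*,\qquad R\le\epsilon\mu,\qquad\epsilon h\le\mu.\tag{4.4}$$
Lemma 2.2 and (4.2) give $w=\ell+O(\mu)$. In each pair of opposite blocks, one block therefore has $w_j/\mu=-s\mathbf a_j+O(1)$ with $s\ge0$.

In that block, $\langle\mathbf a_j,D\mathbf a_j\rangle\le1-1/K$. For bounded $s$ this follows from $\|\mathcal D\|<1$ and compactness. For large $s$ the quantity is negative, by the spectral description of $\mathcal D$. Summing over the pairs gives $\Pi D\Pi\preceq(1-1/K)\Pi$.

Since $A\ge1$, the inverse of $AI-D\Pi$ is bounded. So is the inverse of $AI-DC$, for small $\epsilon$. Now (2.1), (4.2) and $w^+=Cp^++O(R)$ yield
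$$\|p^+\|+\|w^+\|+h^+=O(h^2+R).\tag{4.5}$$
Thus $h^+=O((h_*+\epsilon)h)$, and the full step is accepted.

Let $k_0$ be the first index with $h_{k_0}\le h_*$. By Lemma 2.1 it exists and $\mu_{k_0}\ge\gamma_0h_*^2$. So (4.4) holds at $k_0$ when $\epsilon$ and $R$ are small.

Let $k_1$ be the first index with $\mu_{k_1}<R/\epsilon$. By induction, (4.4) holds for $k_0\le k<k_1$, and
$$\mu_{k+1}=\gamma h_k^2,\qquad h_{k+1}=O(\mu_{k+1}+R).$$
Since $\mu_{k+1}\ge\gamma_0\mu_k^2$, we have $k_1-k_0\to\infty$ as $R\to0$, uniformly over all runs.

*Step 2: the scalar block slows the decrease of $\mu$.* Let $k_0<k<k_1$, so that $h=O(\mu)$ and $w_{\mathrm s}=b$. At $(\mu,p_{\mathrm s})=(0,b)$ we have
$$\partial_\mu\varphi_{\mathrm s}=2b,\qquad\partial_p\varphi_{\mathrm s}=\partial_\mu\partial_p\varphi_{\mathrm s}=1,\qquad\partial^2_\mu\varphi_{\mathrm s}=-4/b.$$
Hence $\Delta\mu=-\mu+O(\mu^2)$ and $\Delta p_{\mathrm s}=2b\mu-\varphi_{\mathrm s}+O(\mu^2)$. Taylor's formula gives
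$$\varphi_{\mathrm s}^+=\mu\varphi_{\mathrm s}-(2b+2/b)\mu^2+O(\mu^3).$$
For small $h_*$, it follows that $h_{k+1}+\mu_kh_k\ge2b\mu_k^2$. Put $\Gamma_k=\sqrt\gamma\,h_k/\mu_k\ge\sqrt{\gamma_0}$. Then
$$\mu_{k+1}=\Gamma_k^2\mu_k^2,\qquad\Gamma_{k+1}\Gamma_k^2+\Gamma_k\ge16.$$
So either $\Gamma_k\ge2$ or $\Gamma_k\Gamma_{k+1}\ge4$. Grouping factors from the left shows that any product of $m$ consecutive $\Gamma_k$ in this range is at least $\sqrt{\gamma_0}\,2^{m-1}$.

*Step 3: $\ell$ becomes small relative to $\mu$.* In the same range, $w=\ell+O(\epsilon\mu)$ and $\ell=O(\mu)$. If $w=\ell$ exactly, opposite blocks have equal $\omega$ and opposite $D$. In that case
$$\Pi D\Pi,\qquad\mu\,\Pi\omega^{-1},\qquad\mu^{-1}\Pi(\omega^{-1}\circ w^2)$$
all vanish. They are smooth functions of $w/\mu$, so in general they are $O(\epsilon)$. Applying $\Pi$ to (2.1) and using (4.5), we get
$$\|\ell^+\|\le\mu\|\ell\|+K\epsilon(\mu^++R)+KR\|D\|.\tag{4.6}$$
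For $k+1<k_1$ this implies
$$\frac{\|\ell^{k+1}\|}{\mu_{k+1}}\le\Gamma_k^{-2}\,\frac{\|\ell^k\|}{\mu_k}+K\epsilon.$$
By Step 2, at $k=k_1-1$ we have $\|\ell\|/\mu=O(4^{-(k_1-k_0)}+\epsilon)$. This is $O(\epsilon)$ if $R$ is small enough.

At that index, therefore, $\|D\|=O(\epsilon)$. Equations (4.6) and (2.1) give $\|\ell^+\|=O(\epsilon(\mu^++R))$ and $\|p^+\|=O(\mu^++\epsilon R)$. Thus iterate $k_1$ satisfies (4.3). □

From now on all points lie on the graph and have $h\le h_*$. Put $E=R\nu(1+\hat h^2)$, and note that $\nu^+\le R\hat h^2$.

Suppose that $W$ is bounded and that the spectral values of $W^2+4\nu^2\mathbf e$ are bounded away from zero. Dividing (2.1) by $R$ and using (4.2) gives
$$P^+=\mathcal D(W/\nu)W^++O\big(E(1+\|P^+\|)\big).\tag{4.7}$$
If $P^+$ is bounded, the estimate for $\varphi_{\mathrm s}^+$ also gives
$$\hat h^+=\big\|P^+-|W^+|\big\|+O(\nu^++E).\tag{4.8}$$

The next lemma computes a Newton step near the solution set.

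**Lemma 4.2.** *In the notation (4.1), put*
$$\rho=\|v\|+\nu,\qquad m=\|v\|+\nu^2,\qquad Z=\lambda V_v-\nu^2\sum_j\log a_j.$$
*Suppose that $|u|\le0.99$, $E=O(\epsilon\rho^2)$ and $\nabla^2Z(u)\succeq\rho^2I/K$. If $\rho$ and $\epsilon$ are small, then $\Delta u=u^+-u$ satisfies*
$$\Delta u=\nabla^2Z(u)^{-1}\nabla Z(u)+O(\epsilon+\rho^2),\tag{4.9}$$
$$v^+/\epsilon=TY(u,v,\Delta u)+(\nu/\lambda)^2v^0+O(m(\epsilon+m)).\tag{4.10}$$
*If $u^+\in\mathcal P$, then also $\hat h^+=O(m+\nu^+)$.*

*Proof.* Let $\chi(u,v,\nu)=\sqrt{(W^*(u)+v)^2+4\nu^2\mathbf e}-P^*(u)$. In block $j$, the spectral values of $W^*(u)+v$ are
$$\Big(a_j-\lambda\pm\sqrt{s_j^2+2|v_j|^2}\Big)\Big/\sqrt2.$$
They are bounded away from zero. The $\mathbf a_j$- and $\mathbf b_j$-coordinates of $\chi$ are therefore analytic in $(u,|v_j|^2,\nu^2)$, and its $j$th $\mathcal V$-coordinate is $v_j$ times such a function.

Expansion gives $\chi=\chi_1+\chi_2+\chi_3$, where $\chi_1=(\beta_jv_j)_j\in\mathcal V$ and
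$$\chi_2=\sum_j\Big(\frac{\lambda|v_j|^2}{s_j^2}+\frac{\nu^2}{a_j}\Big)\mathbf a_j+\sum_j\Big(\frac{a_j|v_j|^2}{s_j^2}+\frac{\nu^2}{\lambda}\Big)\mathbf b_j.$$
The remainder $\chi_3$ is $O(\|v\|\rho^2)$ in $\mathcal V$ and $O(\rho^4)$ in $\mathcal V^\perp$.

The square root is homogeneous of degree one in $(W,\nu)$. By Euler's identity,
$$\mathcal D(W/\nu)W^+=P^*(u^+)+\chi+\chi'_u\Delta u+\chi'_v(v^+-v)-\nu\chi'_\nu.$$
Thus (4.7) becomes
$$N^+=Y(u,v,\Delta u)-\chi_2+(\chi_2)'_u\Delta u+\chi'_vv^++\chi_4+O\big(E(1+\|P^+\|)\big),\tag{4.11}$$
where $\chi_4$ obeys the bounds for $\chi_3$ multiplied by $1+|\Delta u|$. Since $v^+=\epsilon TN^+$, we obtain $\|N^+\|=O(m(1+|\Delta u|))$.

Apply $U^{\mathrm T}$ to (4.11). It annihilates $N^+$ and $\mathcal V$. Also $U^{\mathrm T}\chi_2=-\nabla Z$ and $U^{\mathrm T}\chi'_v=O(\|v\|)$. Hence
$$\nabla^2Z\,\Delta u=\nabla Z+O\big(\rho^2(\epsilon+\rho^2)(1+|\Delta u|)\big).$$
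It follows that $\Delta u$ is bounded, that (4.9) holds, and that $N^+=O(m)$.

Applying $T$ to (4.11) gives (4.10), because $-T\chi_2=(\nu/\lambda)^2v^0+O(\|v\|^2)$. The last assertion follows from (4.8), since $|W^*(u^+)|=P^*(u^+)$ when $u^+\in\mathcal P$. □

We call a point on the graph *trapped* if $v=t[c]$ for some $t\in\mathbb C$ and $c\in\mathbb C^J$, and there is $\zeta$ with
$$(u,\zeta)\in Q,\quad\|c-g(\zeta)\|\le\kappa_1,\quad0<|t|\le\sqrt\epsilon,\quad\nu\le|t|^2,\quad R\hat h^2\le\epsilon^3|t|^2.$$

**Lemma 4.3.** *At a trapped iterate the full step is accepted, and the next iterate is trapped. Moreover, $|\Delta u|\ge0.1$, $|t^+|\asymp\epsilon|t|$ and $\hat h^+\asymp|t|$.*

*Proof.* Here $\rho\asymp m\asymp|t|$ and $E=O(\epsilon|t|^2)$. Also $Z=\lambda|t|^2V_{[c]}+O(|t|^4)$ in $C^2$. Lemma 4.2 therefore applies and gives $\Delta u=\Delta(u,c)+O(\epsilon)$. By Lemmas 3.2(ii) and 3.1(ii), $(u^+,G(u))\in Q$ and $|\Delta u|\ge0.1$.

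By (4.10) and Lemma 3.2(iii),
$$v^+=\epsilon t\big(f(u,\Delta u)[c']+O(\sqrt\epsilon)\big),\qquad|f(u,\Delta u)|\asymp1.$$
The last $r-J$ coordinates of $v^+$ are equal. Hence $v^+=t^+[c^+]$ with $|t^+|\asymp\epsilon|t|$ and $\|c^+-g(G(u))\|\le\kappa_1$.

We also have $\hat h^+=O(|t|)$. For small $\epsilon$, therefore,
$$\nu^+\le\epsilon^3|t|^2\le|t^+|^2,\qquad R(\hat h^+)^2\le\epsilon^3|t^+|^2.$$
So the full-step point is trapped.

At any trapped point, the equation $\varphi=Ap-\omega$ gives $\|N\|=O(\hat h+\|v\|)$. Together with $v=\epsilon TN$, this yields $|t|=O(\epsilon\hat h)$. Thus $\hat h^+=O(\epsilon\hat h)$, and the full step is accepted. The same inequality at the new point gives $|t|=O(\hat h^+)$. □

It remains to show that no value of $\nu$ in (4.3) lets a run avoid the trap.

**Lemma 4.4.** *Every run has a trapped iterate.*

*Proof.* Start at the iterate given by Lemma 4.1. It suffices to find an accepted full step for which $v^+=t^+[c^+]$ and
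$$\operatorname{dist}(u^+,[0,\tfrac12])\le\kappa_0,\quad\|c^+-g(1)\|\le\kappa_1,\quad\epsilon^{5/2}/K\le|t^+|\le K\epsilon,\quad\hat h^+=O(1).\tag{4.12}$$
The remaining conditions for trapping then follow from $\nu^+=O(R/\epsilon^2)$ and $R\le\epsilon^9$.

*Case 1: $\nu\ge\nu_*$.* In this case implied constants may depend on $\nu_*$. Put
$$X(\nu)=\mathcal D(W^*(0)/\nu)W^*(0)=\sum_j\Big(\frac{(1-\lambda)^2}{\sqrt{(1-\lambda)^2+2\nu^2}}\,\mathbf a_j+\frac{\lambda^2}{\sqrt{\lambda^2+2\nu^2}}\,\mathbf b_j\Big).$$
Then $\Pi X(\nu)=0$, and $\|X(\nu)-P^*(0)\|\le K_0\min\{1,\nu^2\}$ with an absolute constant $K_0$. Set $\nu^*=2K_0/\sqrt{1-\sigma}$, and require $\nu_*\le1/\nu^*$.

Let $e=\|W-W^*(0)\|$. As long as $\nu\ge(1-\delta)\nu_*$ and $e$ is bounded, we have $\|\mathcal D(W/\nu)\|\le1-1/K$ and $E=O(\epsilon)$. Then (4.7) and (4.1) give
$$P^+=X(\nu)+O(e/\nu+\epsilon),\qquad e^+=O(e/\nu+\epsilon).\tag{4.13}$$
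If $e/\nu=O(\epsilon)$, then (4.8) gives $\hat h^+\le K_0\min\{1,\nu^2\}+O(\epsilon)$. Since $\hat h\ge\nu$, the full step is then accepted unless $\nu\in[\nu_*,\nu^*]$.

Initially $e/\nu=O(\epsilon)$, by (4.3). A shortened step from $\nu_k\in[\nu_*,\nu^*]$ satisfies
$$(1-\delta)\nu_k\le\nu_{k+1}\le(1-\alpha_k/2)\nu_k,\qquad e_{k+1}+\epsilon\le(1+K\alpha_k)(e_k+\epsilon).$$
Over consecutive such steps, $\sum\alpha_k\le2\log(\nu^*/((1-\delta)\nu_*))$. Hence $e$ remains $O(\epsilon)$. Since $\nu_k\to0$, a full step eventually occurs, at an iterate with $\nu\ge(1-\delta)\nu_*$ and $e/\nu=O(\epsilon)$.

For that step, (4.13) gives $u^+=O(\epsilon)$ and
$$v^+/\epsilon=\Big(1-\frac{\lambda}{\sqrt{\lambda^2+2\nu^2}}\Big)v^0+O(\epsilon).$$
The coefficient of $v^0$ is bounded away from zero, so (4.12) holds.

*Case 2: $\nu<\nu_*$.* Here no implied constant depends on $\nu_*$. By (4.3),
$$u=O(\epsilon),\qquad v=\epsilon(v^0+TP)=\epsilon\big(v^0+O(\nu+\epsilon)\big).$$
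Thus $\rho\asymp\epsilon+\nu$, $m\asymp\epsilon+\nu^2$ and $E=O(R)$. The Hessians of $V_{v^0}$ and $-\sum\log a_j$ are positive definite at zero, so Lemma 4.2 applies.

Let $Z_0$ be the function $Z$ with $v$ replaced by $\epsilon v^0$. By Lemma 3.2(i), the two Hessians just mentioned are diagonal, $\nabla V_{v^0}(0)$ is real, and $\sum\log a_j$ has zero gradient at zero. Therefore $d:=\nabla^2Z_0(0)^{-1}\nabla Z_0(0)$ is real, and
$$0<d\le\Delta(0,g(1))\le\tfrac12+\tfrac12\kappa_0,\qquad d\asymp\epsilon^2/\rho^2.$$
Furthermore,
$$\nabla^2Z(u)=\nabla^2Z_0(0)+O(\rho^3),\qquad\nabla Z(u)=\nabla Z_0(0)+O(\epsilon\rho^2),\qquad d\rho=O(\epsilon).$$
Equation (4.9) now gives $\Delta u=d+O(\epsilon+\nu^2)$. This proves the first condition in (4.12).

By (4.10) and Lemma 3.2(iii),
$$v^+/\epsilon=\epsilon d\,[c']+(\nu/\lambda)^2[g(1)]+O(\epsilon^2+\nu^4),\qquad\|c'-g(1)\|\le\kappa_1/2.$$
Both leading coefficients are positive, so they cannot cancel. Considering $\nu\ge\epsilon^{3/4}$ and $\nu<\epsilon^{3/4}$ separately shows that $\epsilon d+\nu^2\ge\epsilon^{3/2}/K$.

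The relative error is therefore $O(\sqrt\epsilon+\nu_*^2)$, and $c^+$ is that close to the segment joining $c'$ and $g(1)$. This proves the second and third conditions in (4.12).

Finally, $\hat h\ge\|W^*(0)\|-O(\nu+\epsilon)\ge1$, whereas $\hat h^+=O(\epsilon+\nu^2)$. So the step is accepted when $\nu_*$ and $\epsilon$ are small. □

**Theorem 4.5 (Nonconvergence from every admissible point).** *There is an absolute integer $r$ with the following property. Let $\delta,\sigma,\tau_0\in(0,1)$ and $\mu_0\in(0,\pi/2)$, with $\mu_0\tau_0<1/2$. Then there is an affine monotone SOCCP over $\mathcal K^1\times(\mathcal K^4)^r$ whose solution set $S$ is a two-dimensional compact polygon and which satisfies the global error bound of Theorem 3.3. On this problem, every admissible run of Algorithm 2.1 with these $\delta,\sigma,\mu_0$ and with $\tau\ge\tau_0$ has the following properties.*

(i) *The iterates are bounded, and all their accumulation points are strictly complementary solutions.*

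(ii) *For all large $k$, $\alpha_k=1$ and $h_{k+1}/h_k$ lies in a fixed compact subinterval of $(0,1)$.*

(iii) *For all large $k$, $\|x^{k+1}-x^k\|\ge\frac1{20}\operatorname{diam}S$. In particular, the iterates do not converge.*

*Proof.* Take the problem (3.1). By Lemmas 4.4 and 4.3, all late iterates are trapped. For them $|u|\le0.99$ and $N\to0$, which gives (i). Lemma 4.3 gives $h_{k+1}/h_k\asymp\epsilon$, and hence (ii).

The projection of a step in $x$ onto $\mathcal L$ is $RU\Delta u$. Since $|\Delta u|\ge0.1$, $\operatorname{diam}\mathcal P\le2$, and $U$ is a multiple of an isometry, (iii) follows. □

**Remark 4.1.** On (3.1) we have
$$h_0\le K(1+\|(x^0,y^0)\|)+8/\sqrt{\mu_0\tau_0}$$
with an absolute constant $K$. As $\tau_0\to0$, this is $o(1/\tau_0)$ on any fixed bounded set, and also at the exact solutions. For small $\tau_0$ the theorem therefore covers all these starting points. It does so both with $\tau=\tau_0$ and with the rule $\tau=0.95/(1+h_0)$ from the experiments in [10], whenever that rule satisfies Step 0.

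## 5. The exponent in the smoothing update

For $\theta>1$, replace the target in Step 1 by $\mu_k^+=\gamma\min\{h_k,h_k^\theta\}$. The argument of [10, Remark 3.1] uses only that the target is positive, nondecreasing in $h_k$, and at most $\gamma h_k$. So the modified method is well defined and $0<\mu_k^+\le\mu_k$.

Call a run *regular* if it is bounded and all its accumulation points have the form $(0,x,y)$, with $(x,y)$ a strictly complementary solution.

**Theorem 5.1.** (i) *If $1<\theta<2$, every regular run on an affine monotone SOCCP converges, and $h_{k+1}=o(h_k)$.*

(ii) *If $\theta\ge2$, there are an affine monotone SOCCP and an admissible regular run on it that does not converge.*

*Proof.* (ii) Lemma 4.3 uses only the bounds $0<\nu^+\le\min\{\nu,R\hat h^2\}$ on the target, and no lower bound on $\gamma$. Fix a problem (3.1) as above. Start on its graph with $P=x^*(0)$ and $(x_{\mathrm s},y_{\mathrm s})=(b,0)$. Take $\tau=1/2$ and the initial smoothing parameter $R\epsilon^2$.

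Then $u=0$, $v=\epsilon v^0$ and $\hat h=O(1)$. This point is trapped, so the run is regular and does not converge.

(i) Write $F(x)=Mx+q$, $X=(x,y)$ and $\Phi(\mu,X)=(F(x)-y,\varphi)$. Let $\mathcal S$ be the convex set of solution pairs, and let $L$ be the direction space of its affine hull.

*The local structure.* Let $X^*$ be a strictly complementary solution. Then $\Phi$ is analytic near $(0,X^*)$. The Jacobian $D_*$ of $|\cdot|$ at $x^*-y^*$ is symmetric. Its eigenspaces $E_+$ and $E_-$ for $1$ and $-1$ are the spans of the minimal faces of $x^*$ and $y^*$. Its other eigenvalues lie in $(-1,1)$.

A vector $(\dot x,\dot y)$ belongs to $\ker\Phi'_X(0,X^*)$ exactly when
$$\dot y=M\dot x,\qquad\dot x+\dot y=D_*(\dot x-\dot y).$$
Monotonicity gives $\|\dot x+\dot y\|\ge\|\dot x-\dot y\|$, which forces $\dot x\in E_+$ and $\dot y\in E_-$. Small displacements along the kernel therefore stay in $\mathcal S$. Conversely, $\mathcal S-X^*$ lies in the kernel by convexity. Hence the kernel is $L$, and $\mathcal S$ agrees with its affine hull near $X^*$.

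For $(\dot x,\dot y)\in L$ we have $\langle\dot x,M\dot x\rangle=0$, and so $M^{\mathrm T}\dot x=-\dot y$. Define a linear map $\Theta:\mathbb R^{2n}\to L$ by
$$\langle\Theta(f_1,f_2),(\dot x,\dot y)\rangle=\langle\dot x,f_1\rangle+\tfrac12\langle\dot x+\dot y,f_2\rangle.$$
The preceding identities give $\Theta\Phi'_X(0,X^*)=0$. Since $\varphi'_\mu(0,X^*)=2(x^*+y^*)$, the vector $\Theta\Phi'_\mu(0,X^*)$ is the orthogonal projection of $X^*$ onto $L$.

*Convergence.* Write $X=X^\circ+u+N$, where $X^\circ$ is the least-norm point of $\operatorname{aff}\mathcal S$, $u\in L$ and $N\perp L$. Uniformly near the compact set of accumulation points,
$$\mu+\|N\|=O(h),\qquad\Phi'_u=O(h),\qquad\Theta\Phi=\mu u+\mathcal R.$$
Here the analytic function $\mathcal R$ vanishes together with its first derivatives on $\{\mu=0,N=0\}$. Consequently $\mathcal R$ and $\mathcal R'_u$ are $O(h^2)$, and its other first derivatives are $O(h)$.

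The map $\Phi'_N$ is uniformly injective. The Newton equation and its image under $\Theta$ therefore give
$$\|\Delta N\|=O\big(h(1+\|\Delta u\|)\big),\qquad\mu\Delta u+\mu^+u=O\big(h^2(1+\|\Delta u\|)\big).$$
Because $\theta<2$, we have $h^2=o(\mu^+)$, and $\mu^+\le\mu$. So $\Delta u$ is bounded, and
$$u_{k+1}=(1-t_k)u_k+t_k\,o(1),\qquad t_k=\alpha_k\mu_k^+/\mu_k\in(0,1].$$
If $\sum t_k=\infty$, then $u_k\to0$. Otherwise the increments of $u_k$ are summable. In both cases $z^k$ converges.

*The rate.* We have $\Phi''_{uu}=O(\mu+\|N\|)$ and $|\Delta\mu|+\|\Delta N\|=O(h)$. Whenever $\alpha\|\Delta z\|$ is below a fixed constant, Taylor's formula gives
$$\|H(z+\alpha\Delta z)\|\le(1-\alpha)h+\alpha\mu^++K\alpha^2h\|\Delta z\|.$$
Since $\mu^+=o(h)$ and $\Delta z$ is bounded, the step sizes $\alpha_k$ are bounded away from zero. Convergence of $z^k$ then implies $\Delta z^k\to0$. Taking $\alpha=1$ shows that full steps are eventually accepted and that $h_{k+1}=o(h_k)$. □

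## 6. Conclusions

The nonsingularity assumption behind whole-sequence convergence in [10] cannot be replaced by affine data, a compact solution set, a global Lipschitz error bound and strict complementarity at all accumulation points, even taken together. Under these conditions every admissible starting point can lead to nonconvergence. Lowering the exponent below two removes this kind of failure, at the cost of the quadratic rate.

Our example depends on $\delta,\sigma,\mu_0,\tau_0$. Its matrix is nonsymmetric and its solution set is very small. Its dimension is an absolute constant that we have not computed. The result concerns the infinite sequence in exact arithmetic; with a positive residual tolerance, the algorithm still stops. We do not know whether the same failure occurs with a symmetric matrix or over a single cone.
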